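\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Vup}{\overline{V}_n}
\newcommand{\Vlo}{\underline{V}_n}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{One-shot estimation over large shared networks with a reactive jammer: asymptotic saddle points and Gaussian finite-size corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jammer that listens to a shared wireless network can time its attacks to the traffic. We study a zero-sum game between a coordinator, who designs the policies of $n$ sensor-estimator pairs with i.i.d.\ observations, and a jammer who sees how many sensors transmit over a collision channel with capacity proportional to $n$. Zhang and Vasconcelos found a saddle point of the infinite network for Gaussian observations, identical policies, and a jammer that cannot sense. We remove these three restrictions and construct an asymptotic saddle point for every source with a finite second moment. For Gaussian vectors, and capacity within $O(\sqrt n)$ of a fixed fraction of $n$, we then find the leading finite-size correction to the upper and lower values. It has order $n^{-1/2}$ when jamming limits the traffic and order $\sqrt{\ln n/n}$ when capacity does. Otherwise it is $O(\ln n/n)$. In the jamming-limited Gaussian case, an explicit inequality decides whether a secret key shared by the sensors and estimators improves the correction. In that case we also prove that, for all large $n$, no exact saddle point exists, even with a key that takes any fixed number of values.
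\end{abstract}

\section{Introduction}

Large populations of battery-powered sensors often report to a base station over one open frequency band. An attacker with a simple radio can destroy all the packets in a time slot by causing a collision. Encryption hides what the packets contain, but the received power still reveals how many are being sent. A designer therefore needs to know how much the attacker gains from this information, and whether policies derived for an infinite network can be trusted in a finite one.

The game-theoretic study of jamming goes back at least to Ba\c{s}ar \cite{Basar}, who solved the Gaussian test channel. A transmitter-jammer game with a fixed estimator was analyzed by Gupta et al.\ in \cite{Gupta}, and attacks on the estimation of a linear system by Li et al.\ in \cite{Li}. Shared randomness as a defense originates with Blackwell et al.\ \cite{BBT}, and its role in Gaussian sensor networks was studied by Akyol et al.\ in \cite{Akyol}. An asymptotic minimax theorem for channel coding against a jammer is due to Jose and Kulkarni \cite{Jose}.

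A second line of work concerns estimation over the collision channel without an attacker. It includes the structural results of Vasconcelos and Martins \cite{VM}, the threshold designs of Zhang et al.\ \cite{ZVCM}, and the mean-field formulation of Vasconcelos \cite{V22}.

Our model is that of Zhang and Vasconcelos \cite{ZV}; see \cite{ZVcdc,ZVtac} for the conference and journal versions. Their large-scale theorem \cite[Theorem 5]{ZV} gives a saddle point of the limiting objective. It assumes Gaussian observations, one policy common to all sensors, and a \emph{proactive} jammer, which does not sense the channel. It makes no statement about the finite game. For a \emph{reactive} jammer, \cite{ZV} treats a single link, computes first-order equilibria, and leaves the existence of saddle points open. We know of no earlier solution for a large network with a reactive jammer.

Our contributions are the following.
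\begin{enumerate}
\item We extend the large-scale saddle point to every source with a finite second moment, to sensor-dependent policies, and to reactive jammers (Theorem~\ref{thm:first}). The upper and lower values of the finite games have a common limit. Two classes of sensors attain it, whereas one class may not.
\item For Gaussian vectors, we find the exact leading correction to both values when jamming or capacity limits the traffic, and we bound it in the remaining case (Theorem~\ref{thm:second}). When jamming is the limit, we determine exactly when a secret key improves the correction.
\item In the jamming-limited Gaussian case, we answer the existence question negatively for all large networks. The answer remains negative for keys of bounded size (Theorem~\ref{thm:none}).
\end{enumerate}

Three ideas in the proofs come from elsewhere. Convexification by aggregating many agents is classical \cite{AE}. Rescaling to a Gaussian shift problem follows Le Cam's method of limit experiments \cite{vdV}. Decoy traffic against reactive jammers appears, for example, in Gilbert and Young \cite{GY}.

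\section{System Model}

Sensor $i\in\{1,\dots,n\}$ observes $X_i\in\mathbb{R}^m$. The $X_i$ are independent copies of a random vector $X$ with $\sigma^2\eqdef\E\|X\|^2<\infty$. After a translation, $\E X=0$. We write $\E[\,\cdot\,;A]$ for $\E[\,\cdot\,\one(A)]$ and $t_\pm=\max\{\pm t,0\}$. The letter $N$ denotes a standard normal variable, with density $\psi$ and distribution function $\Psi$.

\subsection{Transmitters}

A transmission policy is a measurable map $\gamma_i:\mathbb{R}^m\to[0,1]$. Sensor $i$ transmits ($U_i=1$) with probability $\gamma_i(X_i)$ and is silent ($U_i=0$) otherwise. The pairs $(X_i,U_i)$ are independent, and the $\gamma_i$ may differ. Let
\begin{equation}
P\eqdef\sum_{i=1}^nU_i,\qquad \bar p\eqdef\E P/n .
\end{equation}

\subsection{Reactive jamming}

An \emph{attack} is a vector $\varphi=(\varphi_0,\dots,\varphi_n)\in[0,1]^{n+1}$. Given all the $(X_i,U_i)$, the jammer blocks the channel ($J=1$) with probability $\varphi_P$. Constant vectors are the proactive attacks.

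\subsection{Channel output and receiver}

The channel carries up to $\kappa=\kappa(n)$ packets, where $\kappa(n)/n\to\bar\kappa\in(0,1)$. A collision occurs if $P>\kappa$ or $J=1$. As in \cite{ZV}, estimator $i$ is specified by two representation symbols $\hat x_{i0},\hat x_{i1}\in\mathbb{R}^m$:
\begin{equation}
\hat X_i=\begin{cases}
X_i,&\text{no collision and }U_i=1,\\
\hat x_{i0},&\text{no collision and }U_i=0,\\
\hat x_{i1},&\text{collision.}
\end{cases}
\end{equation}
A \emph{profile} is a collection $\pi=(\gamma_i,\hat x_{i0},\hat x_{i1})_{i=1}^n$. Given costs $c,d>0$, the coordinator minimizes and the jammer maximizes
\begin{equation}
\J_n(\pi,\varphi)\eqdef\frac1n\sum_{i=1}^n\E\|X_i-\hat X_i\|^2+c\bar p-d\,\Pr(J=1),
\end{equation}
which is affine in $\varphi$. The upper and lower values are
\begin{equation}
\Vup\eqdef\inf_\pi\max_\varphi\J_n,\qquad \Vlo\eqdef\max_\varphi\inf_\pi\J_n .
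\end{equation}

\begin{definition}[Saddle point with a key]
A \emph{$K$-valued key policy} $\Pi$ uses profile $\pi_l$ with probability $\theta_l$, $l=1,\dots,K$. The index $l$ is known to the sensors and estimators but not to the jammer, so $\J_n(\Pi,\varphi)=\sum_l\theta_l\J_n(\pi_l,\varphi)$. The pair $(\Pi,\varphi^\circ)$ is a \emph{saddle point} if
\begin{equation}
\J_n(\Pi,\varphi)\le\J_n(\Pi,\varphi^\circ)\le\J_n(\pi,\varphi^\circ)\quad\text{for all }\pi,\varphi .
\end{equation}
\end{definition}

The case $K=1$ is the definition in \cite{ZV}. The cost at any saddle point is $\Vlo$. By the minimax theorem \cite{Sion}, $\Vlo$ is the infimum of $\max_\varphi\J_n(\Pi,\varphi)$ over all key policies. Thus $\Vup-\Vlo$ is the benefit of a key.

\section{Medium-scale networks}

\subsection{Objective function}

Let $q_i=\Pr(U_i=0)$ and $\mu_i=\E[X_i\mid U_i=0]$, with $\mu_i=0$ if $q_i=0$. Define
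\begin{equation}
g_i\eqdef U_i\|X_i\|^2+(1-U_i)\|\mu_i\|^2,\qquad G\eqdef\frac1n\sum_ig_i .
\end{equation}
The mean of $g_i$ is the distortion saved by a collision-free link:
\begin{equation}\label{eq:gain}
\E g_i=\sigma^2-\E\big[(1-U_i)\|X_i-\mu_i\|^2\big].
\end{equation}
Let $s_j=(1-\varphi_j)\one(j\le\kappa)$ be the probability of no collision given $P=j$, and set $s_{-1}=1$. Finally, let
\begin{equation}
W\eqdef\frac1n\sum_i\big(\|X_i-\hat x_{i1}\|^2-\|X_i\|^2\big).
\end{equation}

\begin{proposition}[Decomposition of the cost]\label{prop:cost}
For every profile and every attack,
\begin{multline}\label{eq:cost}
\J_n=\sigma^2+c\bar p-\E[s_PG+d\varphi_P]+\E[(1-s_P)W]\\
+\frac1n\sum_iq_i\,\E[s_{P-U_i}]\,\|\hat x_{i0}-\mu_i\|^2 .
\end{multline}
Moreover, $\E W_-\le\sigma^2/n$.
\end{proposition}

\begin{IEEEproof}
The distortion of estimator $i$ is the mean of
\[
(1-s_P)\|X_i-\hat x_{i1}\|^2+s_P(1-U_i)\|X_i-\hat x_{i0}\|^2 .
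\]
Given $(U_1,\dots,U_n)$, the law of $X_i$ depends only on $U_i$. Hence the last squared norm may be replaced by $\|X_i\|^2-\|\mu_i\|^2+\|\hat x_{i0}-\mu_i\|^2$. Since $P-U_i$ is independent of $U_i$, we have $\E[s_P(1-U_i)]=q_i\E[s_{P-U_i}]$. Averaging over $i$ gives \eqref{eq:cost}.

Let $a^2=\sum_i\|\hat x_{i1}\|^2$. If $a=0$, then $W=0$. Otherwise, $T=a^{-1}\sum_i\hat x_{i1}^{\mathsf T}X_i$ satisfies $\E T^2\le\sigma^2$ by independence, and $nW=a^2-2aT\ge-T^2$.
\end{IEEEproof}

Let $\mathcal A\subset\mathbb{R}^2$ be the set of pairs $(\E U_1,\E g_1)$ over all $\gamma_1$. For $p\in[0,1]$, define
\begin{equation}
S(p)\eqdef\sup\{s\mid(p,s)\in\operatorname{conv}\mathcal A\}.
\end{equation}

\begin{lemma}\label{lem:S}
The function $S$ is concave and continuous, $S(0)=0$, and each $(p,S(p))$ is a convex combination of two points of $\mathcal A$. Every profile satisfies $\E G\le S(\bar p)$. If $\Pr(P\le\kappa)\to0$ along a sequence of profiles, then $\E[G;P\le\kappa]\to0$.
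\end{lemma}

\begin{IEEEproof}
The policies $\gamma$ form a weak-$*$ compact subset of $L^\infty$ of the law of $X$, and
\[
\E g_1=\E[\gamma\|X\|^2]+\|\E[(1-\gamma)X]\|^2/q_1 .
\]
This is weak-$*$ continuous, also at $q_1=0$, because the last term is at most $\E[(1-\gamma)\|X\|^2]$. Therefore $\mathcal A$ and its convex hull are compact. It follows that $S$ is concave and upper semicontinuous on $[0,1]$, hence continuous. The point $(p,S(p))$ lies on a supporting line of the hull, so it is a convex combination of two points of $\mathcal A$ on that line.

The relations $S(0)=0$ and $\E G\le S(\bar p)$ follow from the definitions. Jensen's inequality, conditionally on the decisions, gives $\E[G;P\le\kappa]\le\frac1n\sum_i\E[\|X_i\|^2;P\le\kappa]$. The last claim follows by uniform integrability.
\end{IEEEproof}

\subsection{The Gaussian case}\label{sec:gauss}

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Fix $p\in(0,1)$, define $\tau=\tau(p)$ by $\Pr(\|X\|^2>\tau)=p$, and put
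\[
h\eqdef\E\big[\|X\|^2\,\big|\,\|X\|^2>\tau\big]>\tau,\qquad
\omega_n\eqdef\sqrt{\frac{p(1-p)}{n}} .
\]
To each profile we attach the quantities
\begin{gather}
Z\eqdef\frac{P/n-p}{\omega_n},\quad u\eqdef\E Z,\quad \Gamma\eqdef\frac{G-\E G}{\omega_n},\\
\epsilon\eqdef S(p)+\tau(\bar p-p)-\E G .\label{eq:eps}
\end{gather}
The next lemma says that a profile with small deficit $\epsilon$ fluctuates like a common threshold.

\begin{lemma}[Stability of threshold policies]\label{lem:stab}
We have $S(p)=ph$, $S'(p)=\tau$, and $\epsilon\ge0$. The variances of $Z$ and $\Gamma$ are bounded uniformly over $n$ and all profiles. If $\epsilon\to0$ as $n\to\infty$, then $\Var Z\to1$ and
\begin{equation}
(Z-u,\Gamma)\Rightarrow(N,\,hN+N'),
\end{equation}
where $N'$ is centered, Gaussian, and independent of $N$.
\end{lemma}

\begin{IEEEproof}
The function $H(y)=\E(\tau-\|X-y\|^2)_+$ is even, positive, real-analytic, and vanishes at infinity. It is log-concave, being a convolution of log-concave functions \cite{Prekopa}. A maximizer $y\ne0$ would make $H$ constant on the segment $[-y,y]$, hence on a whole line, which is impossible. So $0$ is the only maximizer, as was also shown in \cite{ZV}.

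Define
\[
\epsilon_i=H(0)-\E\big[(1-U_i)(\tau-\|X_i-\mu_i\|^2)\big].
\]
By \eqref{eq:gain}, $\epsilon_i=ph+\tau(\E U_i-p)-\E g_i$. Also,
\begin{multline*}
\epsilon_i=H(0)-H(\mu_i)\\
+\E\Big[\big|\tau-\|X_i-\mu_i\|^2\big|;\,U_i\ne\one(\|X_i-\mu_i\|^2>\tau)\Big].
\end{multline*}
Thus $\epsilon_i\ge0$, with equality for $U_i^\star=\one(\|X_i\|^2>\tau)$. Consequently $S(p)=ph=\int_0^p\tau(t)\dd t$ and $\epsilon=\frac1n\sum_i\epsilon_i$. The variance bounds follow from independence and $\E g_i^2\le\E\|X\|^4$.

Let $g_i^\star=U_i^\star\|X_i\|^2$ and $\delta_i=\E(U_i-U_i^\star)^2+\E(g_i-g_i^\star)^2$. Along any sequence of policies with $\epsilon_i\to0$, the last display gives first $\mu_i\to0$ and then $\Pr(U_i\ne U_i^\star)\to0$. Hence $\delta_i\to0$. Since $\delta_i$ is uniformly bounded, for every $\delta>0$ there is $C_\delta$ such that $\delta_i\le\delta+C_\delta\epsilon_i$ for all policies. So $\epsilon\to0$ implies $\frac1n\sum_i\delta_i\to0$.

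By independence, $(Z-u,\Gamma)$ is then within $o(1)$ in $L^2$ of the corresponding pair built from $(U_i^\star,g_i^\star)$. The i.i.d.\ central limit theorem applies to that pair, and $\operatorname{Cov}(U_i^\star,g_i^\star)=hp(1-p)$.
\end{IEEEproof}

The \emph{common threshold profile with load $\bar p$} uses $\gamma_i(x)=\one(\|x\|^2>\tau(\bar p))$ and zero symbols for all $i$. For this profile, $\mu_i=0$ and $W=0$. With $\bar h=S(\bar p)/\bar p$, equation \eqref{eq:cost} becomes
\begin{equation}\label{eq:common}
\J_n=\sigma^2+c\bar p-\E\big[s_P\,\bar hP/n+d\varphi_P\big].
\end{equation}

\section{Large-scale networks}

\subsection{Asymptotic saddle points for arbitrary sources}

On $[0,\bar\kappa]\times[0,1]$, consider
\begin{equation}
\J_\infty(p,\varphi)\eqdef\sigma^2+cp-(1-\varphi)S(p)-d\varphi .
\end{equation}
This function is continuous, convex in $p$, and affine in $\varphi$. It therefore has a saddle point $(p^\star,\varphi^\star)$, with value
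\begin{equation}\label{eq:Vinf}
V_\infty=\sigma^2-\max_{0\le p\le\bar\kappa}\big[\min\{S(p),d\}-cp\big].
\end{equation}

\begin{theorem}[Asymptotic saddle point]\label{thm:first}
Let $X$ be any centered random vector with $\E\|X\|^2<\infty$, and let $\kappa(n)/n\to\bar\kappa\in(0,1)$. There are profiles $\pi_n^\star$, in which all but $o(n)$ sensors use one of two fixed policies, such that
\begin{align}
\max_\varphi\J_n(\pi_n^\star,\varphi)&\le V_\infty+o(1),\label{eq:first1}\\
\inf_\pi\J_n(\pi,\varphi^\star)&\ge V_\infty-o(1),\label{eq:first2}
\end{align}
where $\varphi^\star$ is used as a proactive attack. In particular, $\Vup$ and $\Vlo$ tend to $V_\infty$. Inequality \eqref{eq:first1} holds even if the jammer observes every $X_i$ and $U_i$.
\end{theorem}

\begin{IEEEproof}
Take two policies and two weights that represent $(p^\star,S(p^\star))$ as in Lemma~\ref{lem:S}. Silence $\lceil n\delta_n\rceil$ sensors, where $\delta_n\to0$ and $|\kappa/n-\bar\kappa|+n^{-1/2}=o(\delta_n)$. Divide the other sensors between the two policies in proportion to the weights, up to rounding. Use $\hat x_{i0}=\mu_i$ and $\hat x_{i1}=0$.

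Chebyshev's inequality gives $\Pr(P>\kappa)\to0$. By \eqref{eq:gain} and the law of large numbers,
\[
\tilde G=\frac1n\sum_i\big(\|X_i\|^2-(1-U_i)\|X_i-\mu_i\|^2\big)\to S(p^\star)
\]
in $L^1$. However $J$ is chosen, the cost is
\begin{multline*}
\sigma^2+c\bar p-\E\big[(1-J)\tilde G\one(P\le\kappa)+dJ\big]\\
\le\sigma^2+c\bar p-\E\min\{\tilde G\one(P\le\kappa),d\}\to V_\infty .
\end{multline*}

For \eqref{eq:first2}, take any sequence of profiles and a subsequence along which $\bar p\to p$. By Proposition~\ref{prop:cost},
\[
\J_n(\pi,\varphi^\star)\ge\sigma^2+c\bar p-(1-\varphi^\star)\E[G;P\le\kappa]-d\varphi^\star-\frac{\sigma^2}n .
\]
If $p\le\bar\kappa$, Lemma~\ref{lem:S} bounds the limit inferior below by $\J_\infty(p,\varphi^\star)\ge V_\infty$. If $p>\bar\kappa$, then $\Pr(P\le\kappa)\to0$, and the same lemma gives the bound $\J_\infty(0,\varphi^\star)\ge V_\infty$.
\end{IEEEproof}

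\begin{remark}
One class of sensors is not always enough. Let $X=\pm1$ with equal probabilities, $c=1$, and $d=\bar\kappa=1/2$. For $p\le1/2$, the largest $\E g_1$ with $\E U_1=p$ is $p+p^2/(1-p)=p/(1-p)$. Hence $S(p)=\min\{2p,1\}$ and $V_\infty=3/4$. Now let all sensors use one policy. If $\bar p\le1/3$, never jamming forces a cost of at least $5/6-1/n$. If $\bar p\ge1/3$, always jamming does.
\end{remark}

From now on, $X$ is Gaussian as in Section~\ref{sec:gauss}. Let $p_c=\Pr(\|X\|^2>c)$. Let $p_d$ solve $S(p_d)=d$, with $p_d=1$ if $d\ge\sigma^2$. The maximizer in \eqref{eq:Vinf} is
\begin{equation}
p\eqdef\min\{p_c,p_d,\bar\kappa\},
\end{equation}
and $V_\infty=\sigma^2+cp-S(p)$. We use the notation of Section~\ref{sec:gauss} with this $p$. For scalar $X$, $\tau$ is the threshold of \cite[Theorem 5]{ZV}.

\subsection{The game between fluctuations}

In this subsection we assume that the traffic is \emph{jamming-limited}, meaning that $p_d<\min\{p_c,\bar\kappa\}$. Then $\tau>c$, $h=d/p$, $\varphi^\star=1-c/\tau$, and $V_\infty=\sigma^2+cp-d$.

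On the scale $\omega_n$, the coordinator picks a load offset $u$. The jammer sees $z=u+N$ and blocks with probability $f(z)$. For measurable $f:\mathbb{R}\to[0,1]$, define
\begin{align}
k(u,z)&\eqdef\big(hz-(h-\tau)u\big)\psi(z-u),\\
r_f(u)&\eqdef cu-\int(1-f(z))k(u,z)\dd z\nonumber\\
&=cu-\E\big[(1-f(u+N))(\tau u+hN)\big],\label{eq:r}\\
L&\eqdef\sup_f\inf_{u\in\mathbb{R}}r_f(u).\label{eq:L}
\end{align}
Let $\zeta\eqdef\Psi^{-1}(c/\tau)$, $u^\star\eqdef-h\zeta/\tau$, and
\begin{equation}
\rho(\zeta)\eqdef\inf_{w\ne\zeta}\frac{(w-\zeta)\int_\zeta^w\psi(t)\dd t}{\int_\zeta^w(t-\zeta)\psi(t)\dd t}.
\end{equation}
The ratio exceeds $1$, tends to $2$ as $w\to\zeta$, and diverges as $|w|\to\infty$. Thus $1<\rho(\zeta)\le2$.

A \emph{test function} is a step function $f:\mathbb{R}\to[0,1)$ with finitely many steps and $f(-\infty)<\varphi^\star<f(+\infty)$. Every measurable $f:\mathbb{R}\to[0,1]$ is a limit of test functions in $L^1_{\rm loc}$. Along such a sequence, $r_f(u)$ converges for each $u$.

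\begin{proposition}[Properties of the limit game]\label{prop:limit}
In the jamming-limited case, the following hold.
\begin{enumerate}
\item[(a)] $\min_u\max_fr_f(u)=h\psi(\zeta)$, attained at $u^\star$.
\item[(b)] The supremum in \eqref{eq:L} is attained at some $f^\star$, which is not a.e.\ equal to $1$. There are test functions $f_\nu\to f^\star$ in $L^1_{\rm loc}$ with $\inf_ur_{f_\nu}(u)\to L$.
\item[(c)] $\tau\psi(\zeta)\le L\le h\psi(\zeta)$, and $L=h\psi(\zeta)$ if and only if $h/\tau\le\rho(\zeta)$.
\item[(d)] Take finitely many $u_l\in\mathbb{R}$ and weights $\theta_l>0$ that sum to one. If $\sum_l\theta_lr_f(u_l)\le L$ for all test functions $f$, then $\sum_l\theta_lk(u_l,z)>0$ for some $z<L/c$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:limit}.
\end{IEEEproof}

We now connect this game to the finite network. Let $z_j=(j/n-p)/\omega_n$. A function $f$ defines the attack $\varphi_j=f(z_j)$, which we also denote by $f$. For a profile $\pi$, put
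\begin{align*}
R(\pi,\varphi)&\eqdef\big(\J_n(\pi,\varphi)-V_\infty\big)/\omega_n,\\
M(\pi,\varphi)&\eqdef\tau u(\E\varphi_P-\varphi^\star)+\E[\varphi_P\Gamma],\\
\xi&\eqdef\frac{\epsilon}{\omega_n},\qquad
\xi'\eqdef\frac1{n\omega_n}\sum_iq_i\|\hat x_{i0}-\mu_i\|^2 .
\end{align*}

\begin{lemma}[Arbitrary profiles]\label{lem:lower}
For every profile and attack,
\begin{equation}\label{eq:lower}
R\ge M+\xi\,\E[1-\varphi_P]+\xi'\,\E\min\{s_P,s_{P-1}\}-\frac{\sigma^2}{n\omega_n}.
\end{equation}
For each test function $f$ there is $C>0$, independent of $n$ and $\pi$, such that $M(\pi,f)\ge-C$ and
\begin{equation}\label{eq:coercive}
R(\pi,f)\ge\big(|u|+\xi+\xi'\,\Pr(P\le\kappa)\big)/C-C .
\end{equation}
If $u\to\bar u\in\mathbb{R}$ and $\xi$ stays bounded as $n\to\infty$, then $M(\pi,f)\to r_f(\bar u)$.
\end{lemma}

\begin{IEEEproof}
In \eqref{eq:cost}, use $s_PG\le(1-\varphi_P)G$, $s_{P-U_i}\ge\min\{s_P,s_{P-1}\}$, and $\E W_-\le\sigma^2/n$. By \eqref{eq:eps},
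\begin{equation}\label{eq:Gd}
(G-d)/\omega_n=\tau u-\xi+\Gamma .
\end{equation}
Substituting this and $c=\tau(1-\varphi^\star)$ gives \eqref{eq:lower}.

Since $\Var Z$ is bounded, $\E f(Z)\to f(\pm\infty)$ as $u\to\pm\infty$, uniformly over $n$ and $\pi$. Since $\E\Gamma^2$ is bounded too, $M\ge|u|/C-C$ for some $C$. The coefficients of $\xi$ and $\xi'$ in \eqref{eq:lower} are at least $1-\max f$ and $(1-\max f)\Pr(P\le\kappa)$, respectively. This proves \eqref{eq:coercive} after enlarging $C$.

If $\xi$ is bounded, then $\epsilon\to0$. Lemma~\ref{lem:stab} and the uniform integrability of $\Gamma$ give
\[
M\to\tau\bar u\big(\E f(\bar u+N)-\varphi^\star\big)+h\,\E[Nf(\bar u+N)],
\]
which equals $r_f(\bar u)$.
\end{IEEEproof}

\begin{lemma}[Common thresholds]\label{lem:upper}
Fix $u\in\mathbb{R}$, and let $\pi_n(u)$ be the common threshold profile with load $p+u\omega_n$. For an attack $\varphi$, let $f_\varphi$ equal $\varphi_j$ on $[z_j,z_{j+1})$, $0\le j\le n$, and $0$ elsewhere. Then
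\[
\sup_\varphi\big|R(\pi_n(u),\varphi)-r_{f_\varphi}(u)\big|\to0 .
\]
\end{lemma}

\begin{IEEEproof}
Since $p<\bar\kappa$, $\Pr(P>\kappa)$ is exponentially small. By \eqref{eq:common}, uniformly in $\varphi$,
\[
R=cu-\int(1-f_\varphi(z))k_n(z)\dd z+o(1),
\]
where $k_n=0$ outside $[z_0,z_{n+1})$ and, on $[z_j,z_{j+1})$,
\[
k_n=n\omega_n\Pr(P=j)\Big[\frac{S(\bar p)-d}{\omega_n}+\bar h\,(z_j-u)\Big].
\]
Here $(S(\bar p)-d)/\omega_n\to\tau u$ and $\bar h\to h$. By the de Moivre--Laplace local limit theorem, $k_n\to k(u,\cdot)$ uniformly on compact sets. The bound on $\Var Z$ gives $\int_{|z|>B}|k_n|=O(1/B)$, uniformly in large $n$. Hence $k_n\to k(u,\cdot)$ in $L^1$.
\end{IEEEproof}

\subsection{Characterization of the finite-size corrections}

The three cases below cover all parameter values.

\begin{theorem}[Finite-size corrections]\label{thm:second}
Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Let $c,d>0$ and $\kappa(n)=\bar\kappa n+O(\sqrt n)$, with $\bar\kappa\in(0,1)$.
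\begin{enumerate}
\item If $p_d<\min\{p_c,\bar\kappa\}$, then
\begin{align}
\Vup&=V_\infty+\big(h\psi(\zeta)+o(1)\big)\,\omega_n,\label{eq:up}\\
\Vlo&=V_\infty+\big(L+o(1)\big)\,\omega_n .\label{eq:lo}
\end{align}
Both constants are positive. They are equal if and only if $h/\tau\le\rho(\zeta)$.
\item If $\bar\kappa<p_c$ and $\bar\kappa\le p_d$, then both values equal
\[
V_\infty+\big(\tau-c+o(1)\big)\,\omega_n\sqrt{\ln n}.
\]
\item If $p_c\le\min\{p_d,\bar\kappa\}$, then both values equal $V_\infty+O(\ln n/n)$.
\end{enumerate}
In each case, common threshold profiles attain the stated expansion of $\Vup$. In case 1, the load $p+u^\star\omega_n$ does so.
\end{theorem}

\begin{IEEEproof}
We prove case 1 here and the other cases in Appendix~\ref{app:rest}.

\textbf{Upper value.} Lemma~\ref{lem:upper} at $u^\star$ and Proposition~\ref{prop:limit}(a) give ``$\le$'' in \eqref{eq:up}. Conversely, take profiles for which $\max_\varphi R$ is bounded above. By \eqref{eq:coercive}, $u$ and $\xi$ are bounded. Along any subsequence with $u\to\bar u$, Lemma~\ref{lem:lower} gives $\liminf\max_\varphi R\ge r_f(\bar u)$ for every test function $f$. The supremum over such $f$ is at least $h\psi(\zeta)$, by Proposition~\ref{prop:limit}(a).

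\textbf{Lower value.} For a fixed test function $f$, the same argument gives $\liminf\inf_\pi R(\pi,f)\ge\inf_ur_f(u)$. Proposition~\ref{prop:limit}(b) then gives ``$\ge$'' in \eqref{eq:lo}.

Conversely, let $\varphi^{(n)}$ attain $\Vlo$. Take a subsequence along which $(\Vlo-V_\infty)/\omega_n$ tends to its limit superior and $f_{\varphi^{(n)}}$ converges weak-$*$ in $L^\infty$ to some $f$. By Lemma~\ref{lem:upper}, this limit superior is at most $r_f(u)$ for every $u$. It is therefore at most $L$.

The claims about the constants are Proposition~\ref{prop:limit}(c).
\end{IEEEproof}

\begin{remark}
In case 1, the correction is caused by sensing. Against proactive attacks, \eqref{eq:common} shows that $\pi_n(0)$ costs $V_\infty$ up to an exponentially small term. By \eqref{eq:lower}, the proactive attack $\varphi^\star$ forces a cost of at least $V_\infty-\sigma^2/n$ on every profile.
\end{remark}

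\subsection{Nonexistence of exact saddle points}

Even when the two constants agree, the finite game has no exact saddle point. The reason is as follows. Against a nearly optimal policy with a bounded key, there is a packet count $j$ with $z_j<L/c$ that the jammer strictly prefers to block. If it always blocks this count, the coordinator does better by sending exactly $j$ decoy packets.

\begin{theorem}[Bounded keys give no saddle point]\label{thm:none}
Assume the hypotheses of case 1 of Theorem~\ref{thm:second}. For every $K\ge1$ there is $n_0$ such that, for $n\ge n_0$, no $K$-valued key policy is part of a saddle point. In particular, for all large $n$ the reactive game has no saddle point in the sense of \cite{ZV}.
\end{theorem}

\begin{IEEEproof}
Suppose that such saddle points $((\theta_l,\pi_l)_l,\varphi^\circ)$ exist for infinitely many $n$. Passing to a subsequence, we may assume that the number of key values is constant and that all $\theta_l>0$. We suppress the dependence on $n$, and a subscript $l$ refers to the profile $\pi_l$. The saddle point property and \eqref{eq:lo} give $\J_n(\pi_l,\varphi^\circ)=\Vlo$ for each $l$, and
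\begin{equation}\label{eq:opt}
\max_\varphi\sum_l\theta_lR(\pi_l,\varphi)=L+o(1).
\end{equation}

\textbf{Step 1: Decoys.} Let $j$ sensors always transmit and the others never, with zero symbols. If $\varphi_j^\circ=1$, this profile has $R=cz_j$ against $\varphi^\circ$. Hence $\varphi_j^\circ<1$ whenever $cz_j<(\Vlo-V_\infty)/\omega_n$. The function $\sum_l\theta_lR(\pi_l,\cdot)$ is affine and is maximized at $\varphi^\circ$. Its slope in every such coordinate is therefore nonpositive.

Put $\Delta_l(I)=R(\pi_l,\one_I)-R(\pi_l,0)$. For every compact interval $I\subset(-\infty,L/c)$, we obtain
\begin{equation}\label{eq:slope}
\sum_l\theta_l\Delta_l(I)\le0\quad\text{for large }n .
\end{equation}

\textbf{Step 2: Compactness.} Each $\Pr_l(P\le\kappa)$ is bounded away from zero for large $n$. Otherwise it tends to zero along a subsequence, on which $\liminf\bar p_l\ge\bar\kappa$. Proposition~\ref{prop:cost} and Lemma~\ref{lem:S} would then give $\Vlo\ge\sigma^2+c\bar\kappa-d-o(1)$, contradicting $\Vlo\to V_\infty$.

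Hence, by \eqref{eq:coercive} and \eqref{eq:opt},
\begin{equation}\label{eq:tight}
\theta_l\,(|u_l|+\xi_l+\xi_l')=O(1).
\end{equation}
Pass to a subsequence along which, for every $l$,
\begin{gather*}
\theta_l\to\bar\theta_l,\qquad u_l\to\bar u_l\in[-\infty,\infty],\\
\Var_lZ\to v_l<\infty,\qquad\theta_l(\xi_l+\xi_l')\to b_l<\infty .
\end{gather*}
Call $l$ \emph{regular} if $\bar u_l$ is finite and $v_l>0$. For regular $l$, Lindeberg's theorem gives $Z\Rightarrow\bar u_l+\sqrt{v_l}N$. If $\bar\theta_l>0$, then $l$ is regular, by \eqref{eq:tight} and Lemma~\ref{lem:stab}.

\textbf{Step 3: Optimality in the limit.} Let $f$ be a test function. For regular $l$, we have $\Pr_l(P\le\kappa)\to1$. So the coefficients of $\xi_l$ and $\xi_l'$ in \eqref{eq:lower} both tend to $\E[1-f(\bar u_l+\sqrt{v_l}N)]$. For the other $l$, we drop these two nonnegative terms.

By Lemma~\ref{lem:lower}, $\theta_lM(\pi_l,f)\to\bar\theta_lr_f(\bar u_l)$ if $\bar\theta_l>0$, and $\theta_lM(\pi_l,f)\ge-o(1)$ otherwise. Thus \eqref{eq:opt} yields
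\begin{equation}\label{eq:step3}
L\ge\sum_{\bar\theta_l>0}\bar\theta_lr_f(\bar u_l)+\sum_{l\text{ regular}}b_l\,\E[1-f(\bar u_l+\sqrt{v_l}N)].
\end{equation}
Apply this to the functions $f_\nu$ of Proposition~\ref{prop:limit}(b). The first sum is at least $\inf_ur_{f_\nu}(u)$, which tends to $L$. Each expectation has a positive limit, because $f^\star$ is not a.e.\ equal to $1$. Therefore $b_l=0$ for every regular $l$.

By \eqref{eq:step3} and Proposition~\ref{prop:limit}(d), the continuous function
\[
D(z)=\sum_{\bar\theta_l>0}\bar\theta_lk(\bar u_l,z)
\]
is positive somewhere in $(-\infty,L/c)$. Choose a compact interval $I\subset(-\infty,L/c)$ of positive length, containing no $\bar u_l$, on which $D>0$. Let $I^+$ be a compact neighborhood of $I$ that also contains no $\bar u_l$.

\textbf{Step 4: Contradiction.} For large $n$, $z_j\in I$ implies $j\le\kappa$. Moreover, $z_{P-U_i}\in I$ implies $Z\in I^+$. Subtract the two instances of \eqref{eq:cost} that define $\Delta_l(I)$, and use \eqref{eq:Gd} and $\E W_-\le\sigma^2/n$. This gives
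\begin{multline*}
\Delta_l(I)\ge\E_l[\tau u_l+\Gamma;\,Z\in I]\\
-(\xi_l+\xi_l')\,\Pr_l(Z\in I^+)-\frac{\sigma^2}{n\omega_n}.
\end{multline*}
Multiply by $\theta_l$ and consider three possibilities.
\begin{itemize}
\item If $l$ is not regular, then $\theta_l\to0$, and $\Pr_l(Z\in I^+)\to0$ by Chebyshev's inequality. By \eqref{eq:tight}, the right-hand side tends to $0$.
\item If $l$ is regular and $\bar\theta_l=0$, it tends to $0$ because $u_l$ is bounded and $b_l=0$.
\item If $\bar\theta_l>0$, it tends to $\bar\theta_l\int_Ik(\bar u_l,z)\dd z$, by Lemma~\ref{lem:stab} and $b_l=0$.
\end{itemize}
Hence $\liminf\sum_l\theta_l\Delta_l(I)\ge\int_ID(z)\dd z>0$, contradicting \eqref{eq:slope}.
\end{IEEEproof}

\subsection{Numerical results}

Table~\ref{tab} evaluates our formulas for three jamming-limited instances from \cite[Table I]{ZV}. The entries are rounded and are not used in any proof. The last column is $A=h\psi(\zeta)\sqrt{p(1-p)}$, so that $\Vup=V_\infty+(A+o(1))/\sqrt n$. A key leaves this coefficient unchanged in the first two rows and lowers it in the third. Theorem~\ref{thm:none} applies to all three.

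\begin{table}[t]
\caption{Finite-size constants for $X\sim\mathcal N(0,1)$, $c=1$, $\bar\kappa=0.5$}
\label{tab}
\centering
\begin{tabular}{ccccccc}
\hline
$d$&$\tau$&$p$&$V_\infty$&$h/\tau$&$\rho(\zeta)$&$A$\\
\hline\hline
$0.25$&$4.11$&$0.043$&$0.79$&$1.43$&$1.92$&$0.37$\\
$0.50$&$2.37$&$0.124$&$0.62$&$1.70$&$1.99$&$0.52$\\
$0.75$&$1.21$&$0.271$&$0.52$&$2.28$&$1.87$&$0.32$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks and future work}

For i.i.d.\ sources with a finite second moment, channel sensing does not change the limiting value of the estimation game. For Gaussian sources in the jamming-limited case, it raises the cost by an amount of order $n^{-1/2}$. In that case it also rules out exact saddle points with bounded keys once the network is large.

Several questions remain. When $h/\tau>\rho(\zeta)$, we have only the variational formula \eqref{eq:L} and the bounds of Proposition~\ref{prop:limit}(c) for $L$. The proof of Theorem~\ref{thm:none} uses compactness, so it gives no explicit $n_0$ and no growth rate for the key. It also says nothing about small networks. Finally, it would be useful to find the finite-size corrections for sources that require two classes of sensors.

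\appendices

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

\begin{IEEEproof}
(a) For $s>0$, the convex function $cu+\E(\tau u+sN)_-$ has derivative $c-\tau\Psi(-\tau u/s)$, which vanishes at $u=-s\zeta/\tau$. Since $\E(\zeta-N)_+=\zeta\Psi(\zeta)+\psi(\zeta)$,
\begin{equation}\label{eq:news}
\min_u\big[cu+\E(\tau u+sN)_-\big]=s\psi(\zeta).
\end{equation}
By \eqref{eq:r}, $\max_fr_f(u)=cu+\E(\tau u+hN)_-$. Take $s=h$.

(b) For $f=\one(z>0)$, equation \eqref{eq:news} with $s=\tau$ gives
\[
r_f(u)=cu+\tau\E(u+N)_-+(h-\tau)\psi(u)\ge\tau\psi(\zeta).
\]
Together with (a), this shows that $\tau\psi(\zeta)\le L\le h\psi(\zeta)$. The map $f\mapsto\inf_ur_f(u)$ is upper semicontinuous on a weak-$*$ compact set, so it has a maximizer $f^\star$. The function $f=1$ is not a maximizer, because $r_1(u)=cu$ is unbounded below.

We approximate $f^\star$ in three steps. First, replace it by $0$ on $z<-B$ and by $1$ on $z>B$. With $z=u+N$, we have $\tau u+hN=\tau z+(h-\tau)N$. So $r_f(u)$ decreases by at most
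\[
\E\big((h-\tau)|N|-\tau B\big)_+,
\]
which does not depend on $u$ and vanishes as $B\to\infty$.

Second, approximate in $L^1[-B,B]$ by a step function with values in $[0,1]$. On this interval $|k(u,z)|\le\tau B+h$, so the change in $r_f$ can be made uniformly small.

The resulting $f$ satisfies $r_f(u)/u\to c>0$ as $u\to+\infty$ and $r_f(u)/u\to c-\tau<0$ as $u\to-\infty$. Thus $|u|\le C(r_f(u)+C)$ for some $C$. Third, multiply $f$ by $1-\delta$, which gives a test function for small $\delta>0$. Since
\[
r_{(1-\delta)f}(u)=(1-\delta)r_f(u)+\delta(c-\tau)u,
\]
the infimum decreases by at most $O(\delta)$. Choosing $B$, the step function, and $\delta$ in this order produces the $f_\nu$.

(c) The bounds were proved in (b). Up to null sets, the only $f$ with $r_f(u^\star)\ge h\psi(\zeta)$ is $f_0=\one(z>u^\star+\zeta)$. Since $L$ is attained, $L=h\psi(\zeta)$ if and only if $r_{f_0}(u)\ge h\psi(\zeta)$ for all $u$.

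Put $w=u^\star+\zeta-u$, so that $\tau u=-h\zeta-\tau(w-\zeta)$. Then $r_{f_0}(u)=\tau u(\Psi(\zeta)-\Psi(w))+h\psi(w)$, and hence
\[
r_{f_0}(u)-h\psi(\zeta)=\int_\zeta^w\big[\tau(w-\zeta)-h(t-\zeta)\big]\psi(t)\dd t .
\]
This is nonnegative for all $w$ exactly when $h/\tau\le\rho(\zeta)$.

(d) By approximation, the hypothesis holds for every measurable $f:\mathbb{R}\to[0,1]$. Let $D=\sum_l\theta_lk(u_l,\cdot)$ and $\tilde z=L/c>0$. Suppose that $D\le0$ on $(-\infty,\tilde z)$. The function $D$ is real-analytic and positive for large $z$, so its zeros are isolated. Thus $D<0$ a.e.\ on $(-\infty,\tilde z)$.

Since $r_{f^\star}\ge L$, the function $f^\star$ maximizes $\sum_l\theta_lr_f(u_l)$. This sum is a constant plus $\int fD$. Therefore $f^\star=0$ a.e.\ on $(-\infty,\tilde z)$.

Let $\tilde f=\one(z>\tilde z)$ and $\tilde u=h\tilde z/(h-\tau)>\tilde z$.
\begin{itemize}
\item If $u<\tilde u$, then $k(u,z)>0$ for $z\ge\tilde z$. Hence $r_{\tilde f}(u)\ge r_{f^\star}(u)\ge L$.
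\item If $u\ge\tilde u$, then $k(u,z)<0$ for $z<\tilde z$. Hence $r_{\tilde f}(u)>cu>L$.
\end{itemize}
The hypothesis, applied to $\tilde f$, now forces $u_l<\tilde u$ for all $l$. Then $D(\tilde z)>0$. By continuity, this contradicts $D\le0$ on $(-\infty,\tilde z)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:second}, cases 2 and 3}\label{app:rest}

We use a consequence of Kolmogorov's exponential inequalities \cite[Section 5.2]{Stout}. For each $n$, let $T_n$ be a sum of independent centered variables bounded by $1$ in absolute value, with $\Var T_n=\beta_n^2$. If $t_n\to\infty$ and $t_n/\beta_n\to0$, then
\begin{equation}\label{eq:md}
\Pr(T_n>t_n\beta_n)=\exp\big(-(1+o(1))\,t_n^2/2\big).
\end{equation}

\begin{IEEEproof}
If the jammer never attacks, Proposition~\ref{prop:cost} and \eqref{eq:eps} give, for every profile,
\begin{multline}\label{eq:nojam}
\J_n(\pi,0)-V_\infty\ge(\tau-c)(p-\bar p)+\epsilon\\
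+\E[G;P>\kappa]-\sigma^2/n .
\end{multline}
For a common threshold profile, \eqref{eq:common} gives
\begin{multline}\label{eq:backoff}
\max_\varphi\J_n\le\sigma^2+c\bar p-S(\bar p)\\
+\E(\bar hP/n-d)_++\bar h\,\Pr(P>\kappa).
\end{multline}

\textbf{Case 2.} Here $p=\bar\kappa$ and $\tau>c$. For the upper bound, take $\bar p=p-a\omega_n\sqrt{\ln n}$ with $a>1$. By \eqref{eq:md}, $\Pr(P>\kappa)=n^{-a^2/2+o(1)}=o(\omega_n)$. The variable $\bar hP/n$ has mean $S(\bar p)\le d$ and standard deviation $O(\omega_n)$, so $\E(\bar hP/n-d)_+=O(\omega_n)$. The right-hand side of \eqref{eq:backoff} is therefore
\[
V_\infty+\big(a(\tau-c)+o(1)\big)\omega_n\sqrt{\ln n}.
\]
Now let $a$ decrease to $1$ slowly with $n$.

For the lower bound, suppose that for some $a\in(0,1)$ and infinitely many $n$ there are profiles with
\[
\J_n(\pi,0)-V_\infty\le a(\tau-c)\,\omega_n\sqrt{\ln n}.
\]
Then $\limsup\bar p\le p$. Otherwise, Proposition~\ref{prop:cost} and Lemma~\ref{lem:S} would give $\J_n(\pi,0)\ge\sigma^2-o(1)$ along a subsequence, whereas $V_\infty<\sigma^2$. So \eqref{eq:nojam} forces $\bar p\to p$, $\epsilon\to0$, and $\E[G;P>\kappa]\to0$.

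In particular, $\E G\to S(p)$. Since $\Var G=O(1/n)$, Chebyshev's inequality gives
\[
\E[G;P>\kappa]\ge\tfrac12S(p)\,\Pr(P>\kappa)-O(1/n).
\]
Thus $\Pr(P>\kappa)\to0$. As $(\kappa/n-p)/\omega_n=O(1)$, Lemma~\ref{lem:stab} implies $u\to-\infty$. The first three terms on the right of \eqref{eq:nojam} are then nonnegative, and therefore
\[
-u\le a\sqrt{\ln n}+o(1),\qquad\Pr(P>\kappa)=O\big(\sqrt{\ln n/n}\big).
\]
However, $\Var Z\to1$, so the first bound and \eqref{eq:md} give
\[
\Pr(P>\kappa)\ge\Pr\big(Z-u>a\sqrt{\ln n}+O(1)\big)=n^{-a^2/2+o(1)}.
\]
Since $a<1$, this contradicts the second bound.

\textbf{Case 3.} Here $\tau=c$, so \eqref{eq:nojam} gives $\Vlo\ge V_\infty-\sigma^2/n$. In \eqref{eq:backoff}, take $\bar p=p-a\sqrt{\ln n/n}$. By concavity, $d-S(\bar p)\ge c(p-\bar p)$. Also, $\kappa/n-\bar p\ge p-\bar p-O(n^{-1/2})$. For a large constant $a$, Hoeffding's inequality makes the last two terms of \eqref{eq:backoff} $O(1/n)$.

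Since $\|X\|^2$ has a continuous positive density on $(0,\infty)$, $S'$ is Lipschitz near $p$. With $S'(p)=c$, this gives $\sigma^2+c\bar p-S(\bar p)=V_\infty+O(\ln n/n)$.
\end{IEEEproof}

\end{document}
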